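\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\trace}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[PLS-completeness of local cluster minimization]{PLS-completeness of the local cluster minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complexity of finding a local energy minimum of $N$ identical particles in free three-dimensional space is determined, for a radial pair potential and a numerical tolerance that are given in binary as part of the input. No sites, container or initial configuration are prescribed. The problem is shown to be PLS-complete, i.e. as hard as any polynomial local search problem, even if the potential has a single well, an $r^{-12}$ core and an $r^{-6}$ tail. It remains so if equilibria with up to $N^{1-\gamma}$ unstable modes are accepted, for any fixed $\gamma>0$, whereas an equilibrium with no stability requirement can be found in polynomial time. The hard instances use potentials that depend on $N$, with exponentially fine structure and tolerance. No claim is made about any fixed potential.
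\end{abstract}

\maketitle

This paper is concerned with the cost of finding {\em any} mechanically stable arrangement of $N$ identical classical particles with energy
\begin{equation} \label{U}
 U(x_1,\ldots,x_N)=\sum_{i<j}u(|x_i-x_j|),\qquad x_i\in\mathbb{R}^3 .
\end{equation}
This is usually regarded as the easy part of cluster optimization. Methods such as basin hopping \cite{wales97} perform it as a subroutine, and the difficulty of locating the ground state is attributed to the exponentially large number of local minima \cite{stillinger99}. It will be shown that there are potentials for which every local minimum, every transition state, and indeed every saddle with moderately many unstable modes contains the solution of a hard problem.

A local minimum always exists, and the appropriate complexity class is PLS, for ``polynomial local search'' \cite{jpy88}. It consists of the search problems reducible to the following task: given polynomial time routines that supply a starting candidate, evaluate a cost, and propose an improvement, find a candidate that is not improved. A problem in PLS cannot be NP-hard unless NP $=$ coNP \cite{jpy88}. The strongest statement to be expected is therefore PLS-completeness, which means that a polynomial time algorithm for the problem would give one for the whole class. No such algorithm exists if the learning with errors problem of cryptography is subexponentially hard \cite{choudhuri19,jawale21}.

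Earlier work on clusters deals with the global minimum. Wille and Vennik \cite{wille85} proved NP-hardness for choosing $N$ sites with arbitrary pair weights. Adib \cite{adib05} observed that such weights need not come from a function of distance, and gave a proof for radial potentials. He also pointed out that the difficulty then resides in an irregular set of sites, which the physical problem does not have. Hardness has since been proved for removing ions from a given structure and for periodic arrangements of ions on a grid \cite{adamson21,adamson22}, and for Riesz and Coulomb repulsion on prescribed sites \cite{emmerich26,navarro26}. On the local side, PLS-hardness is known for stationary and second-order stationary points of general smooth functions given by programs \cite{hz23,kpp26}, and for discrete clustering of prescribed Euclidean points \cite{manthey24}. These results do not apply to (\ref{U}). There one is free to choose only a function of one variable, the particles carry no labels, and a single unintended metastable structure anywhere in $\mathbb{R}^{3N}$ would defeat a reduction. What follows has four parts: the formulation of the result and its reduction to two lemmas, a construction on the line, a method for passing from one dimension to the next, and a discussion of limitations.

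A {\em potential} will be specified by its derivative $u'$, a $C^1$ function on $(0,\infty)$ made of finitely many pieces, each a polynomial in $r$ and $1/r$. Breakpoints and coefficients are rationals written in binary, and exponents are written in unary. The potential is {\em binding} if $ru'(r)\to-\infty$ as $r\to0$ and $u'(r)>0$ for $r\ge r_0$, where the rational $r_0$ is part of the description. The Lennard-Jones potential is an example. A configuration is an {\em $(\eta,k)$-equilibrium} if $|\nabla U|\le\eta$ and the Hessian of $U$ has at most $k$ eigenvalues below $-\eta$. For a polynomial time computable function $k(N)$ with nonnegative integer values, the problem is:
\begin{quote}
{\tt [$k$-STABLE CLUSTER]} {\em Instance:} A number $N\ge2$ in unary, a binding potential $u$, and a rational $\eta>0$ in binary. {\em Problem:} Find an $(\eta,k(N))$-equilibrium of $N$ particles in $\mathbb{R}^3$, of diameter at most $Nr_0$.
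\end{quote}
Local minima are solutions for $k=0$, and transition states for $k=1$. The bound on the diameter holds for every exact equilibrium (see (b) below). It only excludes making the forces small by sending the particles far apart.

\begin{quote}
{\bf Theorem.} {\em If $k(N)\le N^{1-\gamma}$ for a fixed $\gamma>0$, in particular if $k=0$, then {\tt $k$-STABLE CLUSTER} is PLS-complete. Hardness holds for potentials that have exactly one critical point, diverge as $r^{-12}$ at the origin and decay as $-r^{-6}$ at infinity. For $k(N)=3N$ the problem is solvable in polynomial time.}
\end{quote}

Write $Q(\delta)$ for the second derivative of $U$ along a displacement $\delta=(\delta_i)$. Two elementary facts will be used repeatedly.

(a) At an $(\eta,k)$-equilibrium, a subspace on which $Q(\delta)<-\eta|\delta|^2$ for all $\delta\ne0$ has dimension at most $k$.

(b) If $u'(r)\ge cr$ for $r\ge r_0$ and $|\nabla U|<cr_0/\sqrt N$, the diameter is at most $(N-1)r_0$. Otherwise the projections of the particles on a diameter leave a gap wider than $r_0$, and each pair across the gap contributes at least $cr_0$ to the total force on one side. For an exact equilibrium it suffices that $u'>0$ for $r\ge r_0$.

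The easy parts of the theorem can be disposed of first. Let $L$ stand for a sufficiently large polynomial in the input length. In a regular $N$-gon the forces are radial and equal. They point outward when the side is $2^{-L}$ and inward when it is $r_0$, so bisection on the side solves the problem for $k=3N$.

For membership in PLS it suffices to treat $k=0$. Add $(r-Nr_0)^2$ to $u'$ for $r>Nr_0$. Then (b) applies with $c=2^{-L}$, so after $\eta$ is decreased the modification does not affect any solution. Fix a starting configuration. On the set where $U$ exceeds its starting value by at most one, the distances, their reciprocals, $|U|$, the first two derivatives of $U$ and the local Lipschitz constant of the Hessian are all at most $2^L$. At a point of this set that is not an $(\eta/2,0)$-equilibrium, a short step against the gradient, or along a direction of negative curvature, lowers $U$ by at least $2^{-O(L)}$. This decrease survives rounding coordinates and energies to polynomially many digits, and so defines a polynomial local search problem.

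Hardness will be proved by transformation from the following problem, which is PLS-complete \cite{sy91}.
\begin{quote}
{\tt [LOCAL MAX CUT]} {\em Instance:} A symmetric $n\times n$ matrix of nonnegative integers $w_{ab}$, in binary, with zero diagonal and $n\ge2$. {\em Problem:} Find signs $s_a=\pm1$ such that $s_a\sum_b w_{ab}s_b\le0$ for every $a$.
\end{quote}
It is convenient to work at first without a core. Call a potential {\em soft} if its derivative is an odd polynomial near zero and equals $r$ for all large $r$. As a function of the separation vector, a soft potential has a bounded Lipschitz Hessian, with bounds computable in polynomial time. Particles are then allowed to coincide. In the two lemmas below, ``compute'' means in polynomial time, with $N$ in unary.

\begin{quote}
{\bf Lemma 1.} {\em Given $N$ and an instance of {\tt LOCAL MAX CUT}, one can compute a soft potential $v$ and $\eta>0$ with the following property. From any $(\eta,k)$-equilibrium of $m$ particles on a line, with $20n(k+1)\le m\le N$, one can compute a solution of the instance.}
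\end{quote}

\begin{quote}
{\bf Lemma 2.} {\em There is an absolute constant $C_0\ge1$ such that, given $d\in\{2,3\}$, $N\ge C_0$, a soft potential $v$ and $\eta_v>0$, one can compute a soft potential $u$ and $\eta_u\in(0,1)$ with the following property. From any $(\eta_u,k)$-equilibrium of $u$ with $M$ particles in $\mathbb{R}^d$, where $C_0(k+1)\le M\le N$, one can compute at most $M$ configurations in $\mathbb{R}^{d-1}$. One of them is an $(\eta_v,k')$-equilibrium of $v$ with $m\le M$ particles, where
\[ \frac{k'+1}{m}\le C_0\,\frac{k+1}{M}. \]
Moreover, $|u''(r)-3r^2+2+2/d|\le1/10$ for $r\le4N$.}
\end{quote}

To deduce the theorem, assume $\gamma\le1$ and take $N\ge(40C_0^2n)^{1/\gamma}$, polynomial in $n$. Then $N\ge20C_0^2n(k+1)$ for $k=k(N)$. Apply Lemma 1, then Lemma 2 with $d=2$, and then Lemma 2 with $d=3$. Every $(\eta_u,k)$-equilibrium of $N$ particles for the resulting $u$ yields at most $N^2$ configurations on the line, one of which satisfies the hypothesis of Lemma 1. Since candidate signs can be tested, it yields a solution of {\tt LOCAL MAX CUT}.

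It remains to add the core and the tail. Let $H\ge1$ bound the Hessian of $z\mapsto u(|z|)$, put $\beta=\eta_u/(4N^2)$ and $r_c=\beta/(N^2H)$, and set
\[ \tilde u'(r)=u'(r)-\beta-r^{-13}\max(0,1-r/r_c)^2\qquad(r\le4N). \]
This function is negative on $(0,1]$, increasing on $[1,4N]$ and positive at $r_0=2$. Continue it as a positive $C^1$ function that eventually equals $r^{-7}$. Then $\tilde u$ has the shape stated in the theorem.

Consider a solution for $\tilde u$ with tolerance $\beta/4$. Suppose that two particles are within $r_c$ of each other, and take the group connected to them by steps of length at most $r_c$. Let $x,y$ realize its diameter, and let $e=(x-y)/|x-y|$. The term $u$ contributes at most $NH\cdot Nr_c=\beta$ to $e\cdot(\nabla_x\tilde U-\nabla_y\tilde U)$. The term $-\beta r$ contributes at most $-2\beta$, by convexity of the norm, and the core contributes at most zero. This contradicts the tolerance. Hence, up to a constant, $U=\tilde U+\beta\sum_{i<j}|x_i-x_j|$ near the solution. The last sum is convex and has gradient at most $N^2$, so the solution is an $(\eta_u,k)$-equilibrium of $u$, q.e.d.

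The proof of Lemma 1 must make identical particles distinguishable without knowing their number. Order them as $x_1\le\cdots\le x_m$, with gaps $g_i=x_{i+1}-x_i$. At an $(\eta,k)$-equilibrium the tension across each gap nearly vanishes:
\begin{equation} \label{cut}
 \Big|\sum_{j\le i<j'}v'(x_{j'}-x_j)\Big|\le N\eta .
\end{equation}
The sum has $p_i=i(m-i)$ terms, so a constant attraction compresses each gap by an amount that depends on its place in the chain. Narrow features of $v$ can then address individual pairs, a device familiar from inverse design \cite{cohn09}. They will be used to install a continuous version of the spin energy, in the manner of Hopfield \cite{hopfield84}.

Assume $N\ge20n$, since otherwise there is nothing to prove, and put
\[ \fl K=16N^3,\quad \alpha=N^{-10},\quad W=1+2\sum_{a,b}w_{ab},\quad \mu=(NW)^{-20},\quad\eta=\mu^3 . \]
Let $v'=f_0+f_1+f_2$. The main term is a $C^1$ piecewise polynomial with
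\[
 f_0(r)=\cases{-Kr & for $0\le r\le1$,\\
 r-K+1 & for $K/2\le r\le K-1$,\\
 1-(K+1-r)^2/4 & for $K-1\le r\le K+1$,\\
 1 & for $K+1\le r\le2NK$.}
\]
It is chosen to be at most $-K/4$ on $[1,K/2]$, at least $1$ beyond $2NK$, and eventually equal to $r$. For $j=1,\ldots,N^2$, the term $f_1$ equals $\alpha j^2$ within $1/4$ of the point $2K-j$, and is cut off to zero at distance $1/2$. All cutoffs are by multiplication with a rescaled piecewise cubic $C^1$ bump. The intended gaps are $g_i^*=K-p_i-\alpha q_i$, where
\[ q_i=(p_{i-1}+p_i)^2+(p_i+p_{i+1})^2=2(2p_i-1)^2+2(m-2i)^2 . \]

For a run $I$ of at most $n$ consecutive gap indices, let $D(m,I)=\sum_{i\in I}g_i^*$, a multiple of $\alpha$. {\em This number determines $m$, and determines $I$ up to the reflection $i\mapsto m-i$.} Indeed, the sizes of $K$ and $\alpha$ allow one to read off $|I|$, $\sum p_i$ and $\sum q_i$. Write $i=c+y$, with $c$ the midpoint of $I$, and put $P=c(m-c)$ and $S=(m-2c)^2$. Then
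\[ \fl \sum p_i=\sum(P-y^2),\qquad \sum q_i=\sum\big[2(2P-2y^2-1)^2+8y^2+(8y^2+2)S\big]. \]
The first sum determines $P$ and the second then determines $S$. Finally $m^2=S+4P$ and $|m-2c|=\sqrt S$.

For every $m\le N$, divide the indices $i<m/2$ into consecutive {\em blocks} of $n$, discarding the remainder. Number the gaps of each block $1,\ldots,n$. For a run $I=[a,b]$ inside a block put $c_I=2(w_{ab}-w_{a-1,b}-w_{a,b+1}+w_{a-1,b+1})$, where entries out of range are zero. Thus $\sum_{I\ni a,b}c_I=2w_{ab}$. Let $\psi$ be the odd function that equals $0$ on $[0,1]$, $(y-1)^2/2$ on $[1,2]$, and $y-3/2$ beyond. For $|t|\le\alpha/4$ define
\[
 f_2(D(m,I)+t)=\cases{\mu c_It+\mu^2-t+\mu\psi(t/\mu) & if $|I|=1$,\\
 \mu c_It & if $|I|>1$,}
\]
and cut off to zero at $|t|=\alpha/2$. These windows are disjoint, and $f_2=0$ elsewhere. Both corrections are supported in $[K/2,nK]$, and they satisfy $|f_1|\le N^{-6}$, $|f_2|\le N^{-19}$ and $f_1'+f_2'\le1$.

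Now consider an $(\eta,k)$-equilibrium. By (\ref{cut}) no gap exceeds $K+1$. Every term of (\ref{cut}) is therefore at most $2$, and hence at least $-N^2$. It follows that each gap is either {\em short}, meaning at most $1/N$, or at least $K-N^2-2$. Within a group of particles joined by short gaps $v''=-K$, while between groups $v''\le2$. Displacements with zero sum on every group thus have $Q\le(2N-2K)|\delta|^2$. Their dimension is the number of short gaps, which by (a) is at most $k$.

Call a block {\em clean} if all gaps within $n+2$ places of it exist and are not short. There are at least $10k+8$ blocks. Each short gap spoils at most five and the end of the chain spoils two, so more than $k$ are clean. For $i$ within $n+1$ places of a clean block, all terms of (\ref{cut}) but one have $f_0=1$, which gives $|g_i-K+p_i|\le1/8$. For $i$ within $n$ places, the terms $f_1$ then add up to exactly $\alpha q_i$, which gives $|g_i-g_i^*|\le N^{-17}$.

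Consider a pair of particles whose run of gaps $I$ meets a clean block. If $|I|>n$, their distance exceeds $nK$. Otherwise it is within $\alpha/4$ of $D(m,I)$, which is the center of a window only if $I$ lies in the block. Write the deviations $g_i-g_i^*$ in the block as $\mu y_1,\ldots,\mu y_n$. Then (\ref{cut}) becomes
\begin{equation} \label{spin}
 \Big|\psi(y_a)+\mu\Big(1+2\sum_bw_{ab}y_b\Big)\Big|\le\mu/4 .
\end{equation}
The Hessian of $U$ with respect to the gaps of the block has diagonal entries $\psi'(y_a)$ and off-diagonal entries $2\mu w_{ab}$. It has no entries between different clean blocks.

Suppose that a clean block has $|y_a|,|y_b|\le1$ for some $w_{ab}\ne0$. Changing these two gaps by opposite amounts gives $Q\le-2\mu N^{-2}|\delta|^2$, and the same bound holds for linear combinations of such changes in different clean blocks. By (a), some clean block has no such pair. In that block (\ref{spin}) gives first $\max|y_a|\le2$, and then $|y_a|\le1+\sqrt{6\mu W}\le1+1/(4W)$. Let $s_a$ be the sign of $y_a$. If $|y_a|\le1$, then $|y_b|>1$ whenever $w_{ab}\neq0$, so $1+2\sum_bw_{ab}y_b$ is within $1/4$ of an odd integer. As $\psi(y_a)=0$, this contradicts (\ref{spin}). Thus $s_a\psi(y_a)>0$ for all $a$, and (\ref{spin}) gives $s_a(1+2\sum_bw_{ab}s_b)\le1/2$. The integer $s_a\sum_bw_{ab}s_b$ is therefore at most zero. A solution is found by testing the signs of every block, q.e.d.

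The proof of Lemma 2 uses three forces on widely separated scales. A quartic potential places the particles on a sphere but leaves them almost free to slide along it. This degeneracy was found, for global minimizers among measures, by Davies, Lim and McCann \cite{dlm}. A much weaker logarithmic attraction then gathers the particles into clumps, and a form of Earnshaw's theorem shows that some clumps are heavy. The argument averages the second variation over a complex structure, as in \cite{lawson73}; see \cite{beltran13} for the harmonic properties of the logarithmic energy on the sphere. Finally, inside a clump the potential is a small copy of $v$, and the sphere looks like a hyperplane.

One algebraic tool is needed, an effective \L ojasiewicz inequality (compare \cite{solerno91}). {\em Fix a degree, a number of variables and a closed ball of integer radius about the origin. There is a constant $C$ such that every such polynomial $P$ with integer coefficients of size at most $H\ge2$ satisfies, on the ball,}
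\begin{equation} \label{loj}
 |P|\le H^{-C}\quad\Longrightarrow\quad|P|^C\le H^C|\nabla P| .
\end{equation}
To see this, let $Y(t)$ be the minimum of $|\nabla P|^2$ over the points of the ball where $P=t$. Apply the Tarski--Seidenberg theorem \cite{bpr06} with the coefficients of $P$ as free variables. It describes the graph of $Y$, and the set $\{t:Y(t)=0\}$, by the signs of boundedly many integer polynomials of bounded degree with coefficients $H^{O(1)}$. Both sets have empty interior, the second by Sard's theorem. Each therefore lies in the zero set of the product of its nonzero defining polynomials. Remove all factors $y$ from the first product and multiply by the second. The result is an integer polynomial $G$ with $G(t,Y(t))=0$ and $G(t,0)\not\equiv0$. For $|t|\le H^{-C}$ the lowest term of $G(t,0)$ dominates, and so $|t|^C/2\le|G(t,0)-G(t,Y(t))|\le H^{O(1)}Y(t)$. Enlarging $C$ gives (\ref{loj}).

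To construct $u$, let $\Lambda$ be an integer that bounds $(2N)^{2N}$, $1/\eta_v$, the last breakpoint of $v$, and the norm and Lipschitz constant of the Hessian of $v(|z|)$. Put
\[ \fl \kappa=\Lambda^{-a_1},\quad\lambda=\Lambda^{-a_2},\quad\ell=\Lambda^{-a_3},\quad\eta_u=\Lambda^{-a_4},\quad\eps=\kappa\lambda^2 , \]
where each of the absolute integers $a_1,\ldots,a_4$ is sufficiently large given the previous ones. Below, $C$, $c$ and the constants in $O(\cdot)$ are positive, absolute and independent of the $a_j$. The notation $X\lesssim Y$ means $|X|\le\Lambda^CY$. Two small absolute constants $\theta$ and $\theta_1\le\theta/2$ will be chosen, in this order. Then $C_0$ is taken large, so that $N$ is large and $k+9\le\theta_1M$.

Define $\phi'(r)=\kappa\ell\,v'(r/\ell)$ for $r\le\lambda$ and $\phi'(r)=\eps/r$ for $r\ge2\lambda$. Join the two by the cubic that makes $\phi'$ of class $C^1$, which is positive. For $r\le\Lambda\ell$ one has $|\phi'|\le\Lambda^2\kappa\ell$. For $r\ge\Lambda\ell$, the ratio $\phi'(r)/r$ is within constant factors of $\min(\kappa,\eps/r^2)$. In particular $\phi'=O(\sqrt{\kappa\eps})$ and $r\phi'=O(\eps)$, and the Hessian of $\phi(|z|)$ is $O(\kappa\Lambda)$. Set
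\[ u'(r)=r(r^2-2-2/d)+\phi'(r)\qquad(r\le4N), \]
and continue $u$ as a soft potential with $u'(r)\ge r$ for $r\ge2$. The last assertion of the lemma is then clear. Fix an $(\eta_u,k)$-equilibrium with its centroid at the origin. By (b) its diameter is at most $2N$. It will be analyzed in six steps.

{\em (i) The quartic force.} Let $\av{\cdot}$ denote the average over particles and $\|\cdot\|$ the Frobenius norm. Put
\begin{eqnarray*}
 \sigma(x)=|x|^2-1,\qquad T=\av{xx^T}-I/d,\qquad t=\trace T,\\
 B=2T+tI,\qquad b=\av{\sigma x},\qquad\cE=\av{\sigma^2}+t^2+2\|T\|^2 .
\end{eqnarray*}
Let $A$ be the traceless part of $B$, and put $h(x)=\sigma(x)+(1+2/d)t$ and $g(x)=Ax-b$. Expanding the squares shows that the quartic part of $U$ is $M^2\cE/4$ plus a constant. Its gradient with respect to $x_i$ is $MF(x_i)$, where
\[ F(x)=(\sigma(x)+B)x-b=h(x)x+g(x). \]
The derivative of this field is $J(x)=h(x)I+A+2xx^T$. For $\av\delta=0$, the second variation of the quartic part is
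\begin{equation} \label{second}
 \fl M\sum_i\delta_i\cdot J(x_i)\delta_i+\frac{M^2}{2}\big[(\trace\dot T)^2+2\|\dot T\|^2\big],\qquad\dot T=\av{x\delta^T+\delta x^T}.
\end{equation}
Call $\delta$ {\em neutral} if $\av\delta=0$ and $\dot T=0$. These are nine linear conditions for $d=3$ and five for $d=2$.

Equilibrium gives $|F(x_i)|\le\sqrt\eps$. Since $\av{x\cdot F}=(2+2/d)t+\cE$ and $t\ge-1$, one has $\cE\le4$. So $B$ and $b$ are $O(1)$, hence all $x_i$ are $O(1)$, and $t\le O(\sqrt\eps)$.

The departure of $F$ from spherical symmetry is measured by $\tau=\|A\|+|b|$. Let $g^\perp$ be the part of $g(x)$ orthogonal to $x$. The polynomial field $V=|x|^2g-(x\cdot g)x$ has Lipschitz constant $O(\tau)$ on a ball containing the particles, and $V\cdot F=|x|^2|g^\perp|^2$. Pairing $\nabla U$ with $(V(x_i))$ and using $r\phi'=O(\eps)$ gives
\begin{equation} \label{virial}
 \av{|x|^2|g^\perp|^2}=O(\eps\tau).
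\end{equation}
Finally, let $q(x)=(d-1)\,b\cdot x-d\,x\cdot Ax$, and let $\trace^\perp$ denote the trace over the directions orthogonal to $x$. Direct computation gives
\begin{equation} \label{trace}
 |x|^2\trace^\perp J=q+(d-1)\,x\cdot F,\qquad\av q=-d\|A\|^2/2 .
\end{equation}

{\em (ii) Stability makes the field nearly symmetric.} The following implication will be used twice, with $0\le\alpha\le\theta$.
\begin{quote}
$(*)$ If all but $\theta M$ particles have $|x_i|\ge1/2$ and $q(x_i)\ge-\alpha$, then $\tau=O(\alpha+\eps)$.
\end{quote}
To prove it, note that $q=O(\tau)$ at every particle. By (\ref{trace}), both $\|A\|^2$ and $\av{|q|}$ are then $O(\alpha+\theta\tau)$. For small $\theta$, the matrix $\av{xx^T}=\av{|x|^2}I/d+A/2$ therefore has eigenvalues at least $1/20$. With $\hat x=x/|x|$, and $\hat x=0$ at the origin, put
\[ Z(x)=Ax-b+(b\cdot\hat x)\hat x/d . \]
For $x\ne0$ this equals $g^\perp-q\hat x/(d|x|)$, so (\ref{virial}) gives $\av{|Z|}=O(\sqrt{\eps\tau}+\alpha+\theta\tau)$. Averaging the definition of $Z$ gives $|b|\le2\av{|Z|}$. Hence $\av{|Ax|}=O(\av{|Z|})$, and the same bound follows for $A\av{xx^T}$ and for $A$. Thus $\tau=O(\sqrt{\eps\tau}+\alpha+\theta\tau)$, which proves $(*)$ for small $\theta$.

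At most $k+9$ particles have an eigenvalue of $J(x_i)$ below $-C\kappa\Lambda$. Otherwise the neutral displacements along the corresponding eigenvectors would violate (a), by (\ref{second}). For the remaining particles, the identity $\trace J=(d+2)(|x|^2+t)-d$ gives $|x_i|\ge1/2$, and (\ref{trace}) gives $q(x_i)\ge-O(\kappa\Lambda)$. By $(*)$,
\begin{equation} \label{tau1}
 \tau=O(\kappa\Lambda).
\end{equation}
Call a particle {\em central} if $|x_i|<1/2$ and {\em outer} otherwise. The central ones form a fraction $w_0\le\theta_1$. Since $hx=F-g$, they satisfy $|x_i|=O(\tau+\sqrt\eps)$. The outer ones satisfy $h(x_i)=O(\tau+|F(x_i)|)$, and hence $|x_i|\ge0.9$.

{\em (iii) An arithmetic improvement.} The bound (\ref{tau1}) still allows the field $g$ to distort the copy of $v$, whose stiffness is $\kappa$. Because particle numbers are integers, it can be improved to
\begin{equation} \label{tau2}
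 \tau\lesssim\eps^{c}\qquad\textrm{for some }0<c\le1/2 .
\end{equation}
First compare $\tau$ with the energy. Let $\bar\sigma$ be the mean of $\sigma$ over the outer particles, and let $M\Delta$ be the sum of $(\sigma-\bar\sigma)^2$ over them. Then
\[ \cE=\Delta+\|A\|^2/2+P_0(\bar\sigma)+O(w_0(\tau^2+\eps)), \]
where $P_0(y)=(1-w_0)y^2+w_0+(1+2/d)((1-w_0)y-w_0)^2$. The minimum $\cE_0$ of $P_0$ is a ratio of integers of size $N^{O(1)}$. The bound on $h$ gives $\Delta=O(\tau^2+\eps)$ and $P_0'(\bar\sigma)=O(\tau+\sqrt\eps)$. Also $b=\av{(\sigma-\bar\sigma)x}=O(\sqrt\Delta+w_0(\tau+\sqrt\eps))$. For small $\theta_1$ it follows that
\begin{equation} \label{compare}
 \cE-\cE_0=O(\tau^2+\eps),\qquad\tau^2=O(|\cE-\cE_0|+\eps).
\end{equation}

Next reduce to a bounded number of variables. Multiply $(\sigma+B)x_i=b+O(\sqrt\eps)$ by the adjugate matrix and take squared norms. At every particle,
\[ (1+\sigma)\det(\sigma+B)^2-|\mathrm{adj}(\sigma+B)\,b|^2=O(\sqrt\eps). \]
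The left side is a monic polynomial in $\sigma$ of degree at most seven, so each $\sigma(x_i)$ is within $O(\eps^{1/14})$ of one of its roots. This divides the particles into at most seven classes. Let class $j$ contain a fraction $f_j$ of the particles, with mean $\mu_j$ and covariance $L_jL_j^T$. Then $T=\sum_jf_j(\mu_j\mu_j^T+L_jL_j^T)-I/d$, and the mean of $\sigma$ on the class is $\sigma_j=|\mu_j|^2+\|L_j\|^2-1$. With these substitutions, regard
\[ P=\sum_jf_j\sigma_j^2+(\trace T)^2+2\|T\|^2-4b\cdot\sum_jf_j\mu_j-\cE_0 \]
as a quartic polynomial in the entries of $\mu_j$, $L_j$ and $b$. There are at most $87$ variables, and the coefficients have a common denominator $N^{O(1)}$. The three kinds of partial derivatives are
\[ 4f_j[(\sigma_j+B)\mu_j-b],\qquad4f_j(\sigma_j+B)L_j,\qquad-4\sum_jf_j\mu_j . \]
At the actual configuration the last one vanishes. The other two are $O(\eps^{1/14})$, as is seen by taking the mean and the variance of $(\sigma_j+B)x_i-b$ over the class. Moreover $P=\cE-\cE_0+O(\eps^{1/7})$, which is $O(\kappa^2\Lambda^2)$ by (\ref{tau1}) and (\ref{compare}). After denominators are cleared, (\ref{loj}) applies and gives $P\lesssim\eps^{c'}$ for an absolute $c'>0$. Now (\ref{compare}) proves (\ref{tau2}).

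{\em (iv) Clumps.} Put
\[ \omega=\tau+\eps+\max_{\mathrm{outer}}|F(x_i)|,\qquad\rho=\Lambda^{-2}\sqrt{\eps/\omega}. \]
Then $\omega\lesssim\eps^c$, so $\omega\le\kappa^2$ and $\rho\ge4\lambda$. The claim is that two outer particles at distance less than $\rho$ are at distance $\lesssim\ell$.

Start with the group formed by these two. Let $D$ be its current diameter and $D'=\max(D,\rho)$. Add particles one at a time, as long as there is one within $N^2D'$ of the group. At the end $D'\le\Lambda\rho\le1/\Lambda$, so all members are outer. Suppose that $D\ge\Lambda\ell$, let $x,y$ realize the diameter, and put $e=(x-y)/D$. The quantity $e\cdot(\nabla_xU-\nabla_yU)$ is at most $2\eta_u$, and it consists of four contributions.

The mutual force $\phi'$ contributes $2\phi'(D)$, which is at least a constant times $\eps D/D'^2$. The forces $\phi'$ from other members contribute at least $-2M\Lambda^2\kappa\ell$, because their projections on $e$ lie between those of $y$ and $x$. Those from nonmembers contribute $O(MN^{-4}\eps D/D'^2)$. Finally,
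\[ \fl (h(x)x-h(y)y)\cdot(x-y)=\frac{h(x)+h(y)}2D^2+\frac{(h(x)-h(y))^2}2 , \]
so the quartic contributes at least $-O(M\omega D)$, and $\omega\le\Lambda^{-2}\eps/D'^2$. The last two contributions are absorbed by the first, leaving $\phi'(D)\lesssim\kappa\ell$. This is impossible for $\lambda\le D\le1$. Hence $\phi'(D)=\kappa D$, and $D\lesssim\ell$ as claimed.

The outer particles thus form {\em clumps} of diameter $\lesssim\ell$, at mutual distances at least $\rho$. Equilibrium now gives $F(x_i)\lesssim\eps/\rho\lesssim\sqrt{\eps\omega}$ for outer particles. Consequently
\begin{equation} \label{omega}
 \omega\lesssim\tau+\eps,\qquad\max_{\mathrm{outer}}|F(x_i)|\lesssim\omega\rho .
\end{equation}

{\em (v) The $k+9$ heaviest clumps contain more than $\theta_1M$ particles.} Let clump $a$ contain a fraction $w_a$ of the particles, choose one of them $y_a$, and put $r_a=|y_a|$. For two clumps $a\ne a'$ write $z=y_a-y_{a'}$ and $\xi=(r_a^2-r_{a'}^2)/|z|^2$. The numerator is $h(y_a)-h(y_{a'})$. Since $h(y)=y\cdot(F-g)/|y|^2$, it is $\lesssim\omega|z|$ by (\ref{omega}). Therefore $\xi\lesssim\omega/\rho$, and
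\begin{equation} \label{xi}
 \eps(|\xi|+\xi^2)\lesssim\omega^2 .
\end{equation}

Translate each clump by a vector $\delta_a\perp y_a$, and keep the central particles fixed. For $d=3$, let $\rmi\delta$ be the displacement with entries $\hat y_a\times\delta_a$, and put $Q^+(\delta)=Q(\delta)+Q(\rmi\delta)$. For $d=2$ put $Q^+=Q$. Let $H^+$ be the corresponding second variation of $\log|z|$ for one pair of clumps.

To compute $H^+$, choose a plane through $0,y_a,y_{a'}$ with unit normal $\nu$, and let $R=\nu\times$ be the quarter turn in this plane. Write $\delta_a=(\mathrm{Re}\,\zeta_a)R\hat y_a+(\mathrm{Im}\,\zeta_a)\nu$, and likewise for $a'$. For $d=2$ one uses the same $R$ for all pairs, and $\zeta_a$ is real. For $d=3$, passing to $\rmi\delta$ multiplies both $\zeta_a$ and $\zeta_{a'}$ by $\rmi$. The numbers $s_a=\hat z\cdot\hat y_a$ and $c_a=\hat z\cdot R\hat y_a$ satisfy $s_a^2+c_a^2=1$, and
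\[ s_a=\frac{|z|(1+\xi)}{2r_a},\qquad s_{a'}=-\frac{|z|(1-\xi)}{2r_{a'}},\qquad r_ac_a=r_{a'}c_{a'} . \]
In particular $s_a+s_{a'}$ and $c_a-c_{a'}$ are $O(|\xi||z|)$. The Hessian of $\log|z|$ is $-|z|^{-2}$ along $z$ and $|z|^{-2}$ across it. For $d=3$ this gives
\begin{eqnarray*}
 \fl |z|^2H^+=|s_a\zeta_a-s_{a'}\zeta_{a'}|^2+|\zeta_a-\zeta_{a'}|^2-|c_a\zeta_a-c_{a'}\zeta_{a'}|^2\\
 =2s_a^2|\zeta_a|^2+2s_{a'}^2|\zeta_{a'}|^2-[(s_a+s_{a'})^2+(c_a-c_{a'})^2]\,\mathrm{Re}(\zeta_a\bar\zeta_{a'}).
\end{eqnarray*}
For $d=2$ it gives $|z|^2H^+\le(s_a\zeta_a-s_{a'}\zeta_{a'})^2$. Hence
\begin{equation} \label{levi}
 \fl H^+\le\frac{d-1}4\Big(\frac{|\delta_a|^2}{r_a^2}+\frac{|\delta_{a'}|^2}{r_{a'}^2}\Big)+O(|\xi|+\xi^2)(|\delta_a|^2+|\delta_{a'}|^2),
\end{equation}
with the additional term $\zeta_a\zeta_{a'}/(2r_ar_{a'})$ on the right when $d=2$.

For $d=3$, require both $\delta$ and $\rmi\delta$ to be neutral, which is at most $18$ conditions. For $d=2$, require $\delta$ to be neutral and $\sum_aw_a\zeta_a/r_a=0$, which is at most six. The last condition makes the sum of the additional terms, with weights $w_aw_{a'}$, nonpositive. Since $y_a\cdot z/|z|^2=(1+\xi)/2$, the radial force balance at $y_a$ reads
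\[ y_a\cdot F(y_a)=-\eps(1-w_a)/2+O(\eps w_0+\Lambda^C\omega^2). \]
Here and in the next formula, the errors due to the size and internal forces of the clumps are below $\eps^2$, by the choice of $\ell$. Combining this balance with (\ref{second}), (\ref{trace}), (\ref{xi}) and (\ref{levi}) gives
\begin{equation} \label{earnshaw}
 \fl Q^+(\delta)\le M^2\sum_a\frac{w_a|\delta_a|^2}{r_a^2}\Big[q(y_a)-\frac{d-1}4\,\eps(1-w_a)+C\eps w_0+\Lambda^C\omega^2\Big].
\end{equation}
On the other hand, $Q^+\ge-2\eta_u|\delta|^2$ on a subspace of codimension at most $(d-1)k$. Each clump supplies $d-1$ dimensions, so the bracket is below $-\eps^2$ for at most $k+9$ clumps.

Suppose that assertion (v) fails. Then every $w_a\le\theta_1$, and all but $2\theta_1M$ particles are outer and satisfy $q(x_i)\ge\eps/5-\Lambda^C\omega^2$. By (\ref{omega}) and $\omega\lesssim\eps^c$, the subtracted term is at most $(\tau+\eps)/\Lambda$. So $(*)$ gives $\tau=O(\eps)$, with a constant independent of $\theta_1$. But then
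\[ \av q\ge(1-2\theta_1)\eps/6-O(\theta_1\eps)>0 \]
for small $\theta_1$, contrary to (\ref{trace}). This proves (v).

{\em (vi) The interior of a clump.} For $i$ in clump $a$ put $X_i=(x_i-y_a)/\ell$, so that $X_i\lesssim1$. Let $U_v(X)$ be the energy of these points under $v$. On the convex hull of the clump, the field $MF$ plus the gradient of the terms $\phi$ due to all other particles has derivative $2My_ay_a^T$, up to an error $\lesssim\omega\le\kappa^2$. Dividing the equilibrium condition by $\kappa\ell$ therefore gives
\[ \nabla_iU_v(X)+\frac{2M}\kappa(y_a\cdot X_i)\,y_a+\Phi_a\ \lesssim\ \kappa , \]
where $\Phi_a$ does not depend on $i$. Subtracting the same relation for the particle $y_a$ shows that $y_a\cdot X_i\lesssim\kappa$. Summing over the clump shows that the part of $\Phi_a$ orthogonal to $y_a$ is $\lesssim\kappa$. Let $X'$ be the projection of $X$ on the hyperplane $y_a^\perp$. The gradients and Hessians of $U_v$ at $X$ and $X'$ differ by $\lesssim\kappa$. As a configuration in $\mathbb{R}^{d-1}$, $X'$ thus has $\nabla U_v\lesssim\kappa$, which is below $\eta_v/2$.

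Let $k_a$ be the number of eigenvalues below $-\eta_v/2$ of its $(d-1)$-dimensional Hessian. The corresponding eigenvectors lie in $y_a^\perp$ and have zero sum over the clump. On their span, taken over all clumps, one has $\av\delta=0$ and $\dot T\lesssim\ell|\delta|$. By (\ref{second}), everything except the forces $\phi'$ within clumps contributes $\lesssim\omega|\delta|^2$ to $Q$. Hence on this span
\[ Q(\delta)\le(-\kappa\eta_v/2+\Lambda^C\kappa^2)|\delta|^2 , \]
and (a) gives $\sum_ak_a\le k$. Over the $k+9$ heaviest clumps, $\sum(k_a+1)\le9(k+1)$, while the number of particles exceeds $\theta_1M$. One of these clumps, with $m$ particles, therefore has $(k_a+1)/m\le9(k+1)/(\theta_1M)$.

The clumps can be computed by grouping outer particles at distance less than $\lambda$. Coordinates for each $X'$ can be computed accurately enough to change the gradient and Hessian by less than $\eta_v/2$. Lemma 2 follows for $C_0\ge9/\theta_1$, q.e.d.

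The theorem should be read with some reservations. The potential depends on the instance and on $N$, and nothing follows for the Lennard-Jones potential. Some dependence is unavoidable. For a fixed potential, one accurate ground state for each $N$ can be stored as advice, as observed in \cite{navarro26}, so PLS-hardness would give polynomial size circuits for all of PLS. The hard instances also have exponentially small tolerances and length scales, and their stable states consist of tight clumps. An exponential range of scales is again unavoidable, since the descent method described earlier stops in a time polynomial in $N$, $1/\eta$, and the bounds on $U$ and its derivatives. Because a ground state is a local minimum, the theorem makes the accurate location of ground states in free space PLS-hard. This rests on a stronger assumption than P $\ne$ NP, and is separate from the NP-hardness question for regular lattices raised in \cite{adib05}. Finally, the transformation needs $N/(k+1)$ to be at least a constant times $n$, and does not decide whether a small constant fraction of unstable modes makes the problem easy.

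To summarize, when the pair potential and the tolerance are part of the input, finding any stable cluster of identical particles in free space is PLS-complete. This holds for single-well potentials, and even if $N^{1-\gamma}$ unstable modes are tolerated. The proof controls all equilibria of low index at once, by forcing each to contain a subsystem of one dimension less. It would be interesting to know whether the same holds for potentials whose stable clusters have nearest-neighbor distances of a single scale, as atomic clusters do.

\end{document}
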